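# Testing the Additive Assumption in Tree-Structured Bayesian Optimization: Upper and Lower Bounds from the Strahler Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Add-Tree covariance function of Ma and Blaschko assumes that the objective is a sum of vertex functions along each path of a known tree. Its authors ask whether this assumption can be tested, and argue that Bayesian optimization budgets are generally too small. We determine the cost of such a test up to logarithmic factors, for every branching tree with a continuous variable at each vertex. The test chooses its inputs, observes Gaussian noise of known variance $\sigma^2$, and must detect a root mean squared misfit $\epsilon$. Misfit is measured with uniform continuous variables and a known, worst-case distribution on the leaves. Our bounds depend on the tree only through its Strahler number $S$ and need no smoothness. If the objective is within uniform distance 1 of the model, the cost is $\Omega(\sigma^2S/\epsilon^2)$, which is tight up to a factor $\log(S/\epsilon)$ for $\sigma\ge1$. If the objective itself is bounded by 1, the cost falls to $\Theta(\sigma^2\epsilon^{-4}\log(S\epsilon^2))$, provided that $\sigma\ge1$, $\epsilon$ is small, and $S\epsilon^2$ exceeds a fixed power of $\log(2\sigma/\epsilon)$. Two batches attain this rate, whereas one batch needs $\Omega(S)$ evaluations and random sampling needs $\Omega(2^{S/2})$.

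## 1 Introduction

Bayesian optimization (BO) saves evaluations of an expensive function by making assumptions about it. In a conditional parameter space, categorical choices select a leaf $p$ of a tree, and only the variables on the path $l_p$ from the root to $p$ are active. Ma and Blaschko [1] assume that the objective at each leaf has the form

$$f_p(\mathbf x)=\sum_{v\in l_p}g_v(x_v),\tag{1}$$

with the same $g_v$ for all leaves below $v$. Their Add-Tree covariance function and their regret analysis both rest on (1).

In [1, Sec. 4.4] they ask whether (1) can be tested. Citing the difficulty of high-dimensional regression, they conclude that a test would generally be unreliable with the data available in BO. This paper shows how far that conclusion can be improved when the evaluation points are chosen for the purpose.

Equation (1) makes two claims: each leaf function is additive, and different leaves share their components. A classical four-point difference checks the first claim in any dimension. The second claim is particular to trees. We show that its cost is governed by the *Strahler number* $S$, the number of levels in the largest perfect binary tree that embeds in the given tree.

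The table shows the dependence on $S\ge2$ for fixed accuracy and noise level. It refers to mean squared misfit, the worst distribution on leaves, and a continuous variable at each vertex.

| Known in advance | Design | Evaluations |
|---|---|---|
| bounded objective | random sampling | $\Omega(2^{S/2})$ |
| bounded objective | one batch | $\Omega(S)$ |
| bounded objective | two batches, or fully adaptive | $\Theta(\log S)$ |
| bounded deviation from (1) | fully adaptive | $\Omega(S)$ and $O(S\log S)$ |

On a perfect binary tree, the cost of testing a bounded objective is therefore doubly logarithmic in the number of leaves. The first row confirms the concern of [1] for data from a random initial design.

Section 2 formalizes the problem and Section 3 constructs the tests. Section 4 states the bounds, including their dependence on accuracy and noise, and Section 5 concludes. Appendix A contains the proofs.

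### 1.1 Related Work

#### 1.1.1 Additive Structure and Its Tests

Additive models for BO are studied in [2], tree-structured models in [3], and the discovery of additive structure in [4]. Minimax tests of additivity under smoothness assumptions appear in [5].

The closest results use chosen inputs on a product space, which is a tree with one leaf. Liu and Owen [6] express interaction variances through squared mixed differences. Dinur and Golubev [7], extending [8], test whether an $\mathbb F_2$-valued function is a direct sum using four queries per trial. De Boi and Van Soom [9] compute the power of Gaussian process designs, including additive ones, against specified departures. Our check within a leaf is the mixed difference found in these works. We know of no earlier query bounds for sharing between leaves.

#### 1.1.2 Property Testing and Sequential Analysis

We borrow several techniques. Spreading trials over dyadic scales is Levin's strategy (see [10]). Discarding candidates in rounds follows sequential thresholding [11]. Measuring the influence outside a small set of variables comes from junta testing [12]. The martingale for an adaptively sampled two-population comparison goes back to Robbins and Siegmund [13]. An exponential gain from adaptivity is known for testing signed majorities [14], and [15] surveys Strahler numbers.

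## 2 Problem Formulation

Let $\mathcal T=(V,E)$ be a finite rooted tree with leaf set $P$. Each vertex $v$ carries a variable $x_v\in[0,1]^{d_v}$ with $d_v\ge1$. A *configuration* is $\mathbf x=(x_v)_{v\in V}$. An objective $f$ is a family of bounded measurable functions $f_p(\mathbf x)$, $p\in P$, where $f_p$ depends only on the variables in $l_p$.

An evaluation at $(p,\mathbf x)$ returns $f_p(\mathbf x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. We write $\|\cdot\|$ for the $L^2$ norm under a uniform configuration. Throughout, $0<\epsilon\le1/2$, and $c,C$ denote positive absolute constants.

**Definition 1 (Misfit).** Let $\mathcal A$ be the set of objectives of the form (1). For a distribution $\mu$ on $P$, the *misfit* $\Delta(f)$ is given by

$$\Delta(f)^2=\inf_{g\in\mathcal A}\sum_p\mu_p\|f_p-g_p\|^2 .$$

Some normalization is needed, because otherwise a large misfit can sit on an arbitrarily small set. We consider two classes:

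$$\mathcal F_{\rm dev}=\{f:\|f-g\|_\infty\le1\text{ for some }g\in\mathcal A\},\qquad \mathcal F_{\rm obj}=\{f:\|f\|_\infty\le1\}\subset\mathcal F_{\rm dev}.$$

The first leaves the size of the additive part unknown, as in the analysis of [1]. The second covers objectives such as validation accuracy.

**Definition 2 (Test).** A *test* for a class $\mathcal F$ is a randomized algorithm that knows $\mathcal T,\mu,\epsilon,\sigma$ and chooses evaluations adaptively. It must accept each $f\in\mathcal F\cap\mathcal A$ with probability at least $2/3$. It must reject each $f\in\mathcal F$ having $\Delta(f)\ge\epsilon$ with probability at least $2/3$. We write $n_{\rm dev}$ and $n_{\rm obj}$ for the smallest evaluation budgets with which a test for the respective class exists for every $\mu$.

**Definition 3 (Strahler number).** A leaf has Strahler number 1. If the largest number among the children of a vertex is $s$, the vertex has number $s+1$ when at least two children attain $s$, and $s$ otherwise. The number of the root is denoted by $S$.

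**Remark 4.** We have $S\le1+\log_2|P|$. A star has $S=2$, and so does an arbitrarily long path with leaves attached to it. A perfect binary tree has $S=1+\log_2|P|$.

To separate the two claims in (1), we use the orthogonal ANOVA decomposition $f_p=\sum_{U\subseteq l_p}f_{p,U}$ [16]. Here $f_{p,U}$ depends only on the variables in $U$ and has mean zero in each of them. Write $f_{p,v}$ for $f_{p,\{v\}}$, and $\bar f_v$ for its $\mu$-average over the leaves below $v$. By orthogonality, the best choice in (1) is $g_v=\bar f_v$, with the constant $f_{p,\varnothing}$ added at each leaf $p$. Hence

$$\Delta^2=\underbrace{\sum_p\mu_p\sum_{|U|\ge2}\|f_{p,U}\|^2}_{\Delta_{\rm int}^2}+\underbrace{\sum_p\mu_p\sum_{v\in l_p}\|f_{p,v}-\bar f_v\|^2}_{\Delta_{\rm sh}^2}.\tag{2}$$

The first term measures interactions and the second measures failures of sharing. For example, take a root $r$ with two equally likely leaves, and let $f_1=\phi(x_r)$ and $f_2=-\phi(x_r)$ with $\phi$ centered. Each leaf is additive, but $\Delta_{\rm sh}=\|\phi\|$. Only a design that visits both leaves can expose this.

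## 3 The Add-Tree Tests

Comparing branches at every vertex of a path would cost a factor of the height. Instead, we cut a path into a few segments and check each segment with a single comparison.

**Definition 5 (Random segmentation).** Let $\mu_v$ be the mass of the leaves below $v$, and ignore vertices of mass zero. Each internal vertex $v$ independently points to a child $u$ with probability $\mu_u/\mu_v$. Let $q(v)$ be the leaf reached by following the pointers from $v$. Independently, draw $p\sim\mu$ and two independent uniform configurations $\mathbf x,\mathbf x'$. Cut $l_p$ into the maximal segments $I_1,\dots,I_m$ on which $q(\cdot)$ is constant, and call its values $q_1,\dots,q_m$. The whole draw is denoted by $\omega$.

### 3.1 A Test for Bounded Deviations

Let $\mathbf x^I$ agree with $\mathbf x'$ on $I$ and with $\mathbf x$ elsewhere. Include in $\omega$ a uniformly random subset $H\subseteq l_p$, and define

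$$D_0=f_p(\mathbf x)-f_p(\mathbf x^H)-f_p(\mathbf x^{l_p\setminus H})+f_p(\mathbf x'),$$

$$D_j=f_p(\mathbf x)-f_p(\mathbf x^{I_j})-f_{q_j}(\mathbf x)+f_{q_j}(\mathbf x^{I_j}),\qquad1\le j\le m.$$

All these differences vanish on $\mathcal A$. Each can be measured with four evaluations and noise variance $4\sigma^2$.

**Proposition 6.** We have $\mathbb E\,m\le2S-1$, $\ \mathbb ED_0^2\ge2\Delta_{\rm int}^2$, and $\mathbb E\sum_{j=1}^mD_j^2\ge4\Delta_{\rm sh}^2$.

A *random difference* $D=D_j$ is obtained by drawing $(\omega,j)$, with $0\le j\le m$, from the law $\mathbb P(d\omega)/\mathbb E(m+1)$. Proposition 6 and (2) give

$$\mathbb ED^2\ge\Delta^2/S.\tag{3}$$

> **Algorithm 1.** Put $\eta=\epsilon^2/S$.
> 1. For each $t=4,2,1,\dots$, ending at the first value with $t^2\le\eta/2$, draw $\lceil80t^2/\eta\rceil$ independent random differences. Choose $k_{\max}$ so that $4^{k_{\max}}$ is at least 100 times the total number drawn.
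> 2. Examine each difference in rounds $k=1,\dots,k_{\max}$. In round $k$, average $1+\lfloor4^{k+2}\sigma^2/t^2\rfloor$ fresh measurements. Drop the difference if the average lies in $(-t/2,t/2)$.
> 3. Reject if some difference survives all rounds. Otherwise accept.

### 3.2 A Two-Batch Test for Bounded Objectives

Fix $\omega$. For $z\in\{\pm1\}^m$, let $F(z)$ be the value of $f_p$ when segment $I_j$ uses $\mathbf x$ if $z_j=1$ and $\mathbf x'$ otherwise. Let $G_{q,I}$ be the conditional mean of $f_q$ given the variables in $I$. With $z$ uniform, put

$$a_j=\mathbb E_z[z_jF(z)],\qquad b_j=\tfrac12\big(G_{q_j,I_j}(\mathbf x)-G_{q_j,I_j}(\mathbf x')\big).$$

These are the effects of segment $j$ at the leaves $p$ and $q_j$. If $f\in\mathcal F_{\rm obj}\cap\mathcal A$, then $F$ is affine and

$$a_j=b_j\ \text{ for all }j,\qquad\sum_j|a_j|\le1.\tag{4}$$

Thus few segments have a large effect, and evaluations at the single leaf $p$ can locate all of them at once. The next proposition shows that it is enough to search where $|a_j|$ is large.

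**Proposition 7.** Let $w_j=\min(|a_j|,|a_j-b_j|)$. Every objective satisfies

$$\Big(\mathbb E\sum_jw_j^2\Big)^{1/2}\ge\Delta_{\rm sh}/\sqrt8-\Delta_{\rm int}.$$

For $J\subseteq\{1,\dots,m\}$, let $\Gamma(J)=\frac12\mathbb E(F(z)-F(z'))^2$, where $z'$ resamples the coordinates of $z$ outside $J$. By Parseval's identity, $\Gamma(J)\ge\sum_{j\notin J}a_j^2$, with equality for affine $F$.

Algorithm 2 is stated for $\sigma\le1$. For larger $\sigma$, each evaluation is replaced by an average of $\lceil\sigma^2\rceil$ repetitions.

> **Algorithm 2.** The subroutine Probe$(t,\delta)$ draws a fresh $\omega$ and performs three steps.
> 1. Evaluate $F$ at $n_1=\lceil64t^{-2}\log(2(2+mt)/\delta)\rceil$ uniform points $z$. Let $\hat a_j$ be the average of $z_j$ times the response, and let $J=\{j:|\hat a_j|\ge t/2\}$. Raise an alarm if $|J|>5/t$.
> 2. Estimate $\Gamma(J)$ to within $t$, with failure probability $\delta$. Raise an alarm if the estimate exceeds $3t$.
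> 3. If $J\ne\varnothing$, choose $j\in J$ uniformly. Estimate $a_j-b_j$ to within $t/3$, with failure probability $\delta$. Raise an alarm if the estimate exceeds $t/2$ in absolute value.
>
> The test estimates $\mathbb ED_0^2$ to within $\epsilon^2/200$, with failure probability $0.01$. For each $i\ge0$ with $t_i:=2^i\epsilon^2/576\le1$, it also runs $25\cdot2^i$ independent copies of Probe$(t_i,10^{-4}4^{-i})$. It rejects if the estimate of $\mathbb ED_0^2$ exceeds $\epsilon^2/100$ or any alarm is raised.

The first steps of all probes form one batch. All other evaluations form a second batch.

## 4 Theoretical Results

The lower bounds use one observation. A failure of sharing at a vertex can be hidden until the design has visited two of its branches, and $n$ evaluations do this at fewer than $n$ vertices. With noise, both branches must be visited many times. The difficulty is that weak evidence could accumulate over many vertices, while the test decides adaptively which branches to sample heavily. Every hard objective we construct is additive at each leaf, so the lower bounds come from sharing alone.

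### 4.1 Bounded Deviations

**Theorem 8.** For every tree and every $\sigma\ge0$,

$$\frac{\sigma^2(S-1)}{480\,\epsilon^2}\ \le\ n_{\rm dev}\ \le\ \frac{CS}{\epsilon^2}\Big(1+\sigma^2\log\frac S\epsilon\Big).$$

If $S\ge2+4\log_2(1/\epsilon)$, then also $n_{\rm dev}\ge(S-1)/(24\epsilon^2)$. Under this condition, the noiseless cost is $\Theta(S/\epsilon^2)$.

### 4.2 Bounded Objectives

**Theorem 9.** There is an absolute constant $\epsilon_0>0$ such that the following hold for every tree. In (b) and (c), assume $S\ge2$ and $\sigma\ge1$, and let $L=\log(2\sigma/\epsilon)$.

- **(a)** For every $\sigma\ge0$, $\ n_{\rm obj}\le C(1+\sigma^2)\,\epsilon^{-4}\log(2+S\epsilon^2)$, and two batches suffice.
- **(b)** $n_{\rm obj}\ge c\,\sigma^2\min\{S\epsilon^{-2},\epsilon^{-4}\}/L^2$.
- **(c)** If $\epsilon\le\epsilon_0$ and $S\epsilon^2\ge L^{20}$, then $n_{\rm obj}\ge c\,\sigma^2\epsilon^{-4}\log(S\epsilon^2)$.

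Parts (a) and (c) match up to an absolute constant. Since $n_{\rm obj}\le n_{\rm dev}$, the two theorems give, for all $S\ge2$, $\sigma\ge1$ and $\epsilon\le\epsilon_0$,

$$\frac{cQ}{L^3}\le n_{\rm obj}\le CLQ,\qquad Q=\sigma^2\min\Big\{\frac S{\epsilon^2},\ \frac{\log(2+S\epsilon^2)}{\epsilon^4}\Big\}.$$

Up to powers of $L$, the cost grows linearly in $S$ until $S\approx\epsilon^{-2}$ and logarithmically afterwards. The logarithmic growth requires adaptivity.

**Proposition 10.** Let $S\ge2$ and $\sigma\ge0$. There is a $\mu$ for which every test for $\mathcal F_{\rm obj}$ with budget $n$ satisfies the following.

1. $n3^n\ge(S-1)/3$.
2. If all inputs are chosen before any response is seen, then $n\ge(S-1)/3$.
3. If the inputs are independent draws of $p\sim\mu$ and uniform $\mathbf x$, then $n\ge2^{S/2}/2$.

### 4.3 Practical Considerations

On large trees, testing is much cheaper than optimizing. The class $\mathcal A$ contains the indicator of each single leaf, so worst-case optimization takes $\Omega(|P|)$ evaluations, and $|P|\ge2^{S-1}$.

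The guarantee concerns mean squared error, the measure of fit suggested in [1]. It does not certify a regret bound, because a narrow peak contributes little to $\Delta$. Nothing is promised when $0<\Delta<\epsilon$. We have not optimized the constants or run experiments.

## 5 Conclusion

Under either of our normalizations, the assumption behind the Add-Tree covariance function can be tested without fitting a regression model. Up to logarithmic factors, the worst-case cost depends on the search space only through its Strahler number. A known range for the objective, together with one round of adaptivity, reduces this dependence from linear to logarithmic.

Our bounds match up to constants in the noiseless case of Theorem 8, under its condition on $S$, and in the range of Theorem 9(c). Elsewhere the logarithmic gaps remain open.

## Appendix A: Proofs of Theoretical Results

### A.1 Upper Bounds

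We first record two properties of the random segmentation.

**Lemma 11.** We have

$$\mathbb E\sum_j\sum_{v\in I_j}\|f_{p,v}-f_{q_j,v}\|^2=2\Delta_{\rm sh}^2.$$

Moreover, $\mathbb E\sum_j\Phi(p,q_j,I_j)=\mathbb E\sum_j\Phi(q_j,p,I_j)$ for every nonnegative $\Phi$.

*Proof.* Given $v\in l_p$, the leaves $p$ and $q(v)$ are independent draws from $\mu$ conditioned to lie below $v$. This gives the first identity.

A vertex $u$ starts a segment exactly when $u\in l_p$ and no pointer leads to $u$. Given this event, $p$ and $q(u)$ are again independent and identically distributed. The segment runs from $u$ to their lowest common ancestor, so exchanging them leaves it unchanged. Summing over $u$ gives the second identity. ∎

**Proof of Proposition 6.** At each internal vertex, prefer one child of largest Strahler number. Moving to any other child lowers the Strahler number, so a path makes at most $S-1$ such moves.

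Given $v\in l_p$, let $\pi_u=\mu_u/\mu_v$ for the children $u$ of $v$, and let $u^*$ be the preferred child. The path is cut just below $v$ with probability $1-\sum_u\pi_u^2\le2(1-\pi_{u^*})$. Summing over $v$ gives $\mathbb E\,m\le1+2(S-1)$.

Fix $p$ and $H$. The contributions of different components $f_{p,U}$ to $D_0$ are orthogonal. A contribution vanishes unless $U$ meets both $H$ and its complement. In that case it consists of four orthogonal terms and has second moment $4\|f_{p,U}\|^2$. For $|U|\ge2$, this case has probability at least $1/2$. Hence $\mathbb ED_0^2\ge2\Delta_{\rm int}^2$.

Now fix the segmentation and put $G=G_{p,I_j}-G_{q_j,I_j}$. The conditional mean of $D_j$, given both configurations on $I_j$, is $G(\mathbf x)-G(\mathbf x')$. Therefore

$$\mathbb E_{\mathbf x,\mathbf x'}D_j^2\ \ge\ \mathbb E_{\mathbf x,\mathbf x'}\big(G(\mathbf x)-G(\mathbf x')\big)^2\ \ge\ 2\sum_{v\in I_j}\|f_{p,v}-f_{q_j,v}\|^2.\tag{5}$$

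Lemma 11 completes the proof. ∎

**Proof of the upper bound in Theorem 8.** We analyze Algorithm 1. By Chebyshev's inequality, the average in round $k$ has error at least $t/2$ with probability at most $4^{-k}$.

Suppose $\Delta\ge\epsilon$. Since $|D|\le4$ on $\mathcal F_{\rm dev}$,

$$D^2\le\eta/2+4\sum_tt^2\,\mathbf 1\{|D|\ge t\}.$$

By (3), $\sum_tt^2\,\mathbb P(|D|\ge t)\ge\eta/8$. A difference with $|D|\ge t$ survives at scale $t$ with probability at least $1-\sum_k4^{-k}\ge2/3$. So the algorithm accepts with probability at most $e^{-20/3}<0.01$.

Suppose $f\in\mathcal A$, so that $D=0$. By the choice of $k_{\max}$, the algorithm rejects with probability at most $0.01$. A difference reaches round $k$ with probability at most $4^{-k(k-1)/2}$, so its expected cost is $O(1+\sigma^2/t^2)$. The expected total cost is $O(\eta^{-1}(1+\sigma^2\log(1/\eta)))$.

To obtain a fixed budget, reject when the cost would exceed 100 times this bound. This adds at most $0.01$ to the probability of a false rejection. ∎

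**Proof of Proposition 7.** Let $\alpha_j=\frac12(G_{p,I_j}(\mathbf x)-G_{p,I_j}(\mathbf x'))$. By the second inequality in (5) and Lemma 11, $\mathbb E\sum_j(\alpha_j-b_j)^2\ge\Delta_{\rm sh}^2$.

Put $w(\alpha,b)=\min(|\alpha|,|\alpha-b|)$. Since $\max(|\alpha|,|b|)\ge|\alpha-b|/2$,

$$(\alpha-b)^2\le4w(\alpha,b)^2+4w(b,\alpha)^2.$$

The symmetry in Lemma 11 now gives $\mathbb E\sum_jw(\alpha_j,b_j)^2\ge\Delta_{\rm sh}^2/8$.

The components $f_{p,U}$ with $U\subseteq I_j$ contribute exactly $\alpha_j$ to $a_j$. Components contained in another segment contribute zero. Thus the numbers $a_j-\alpha_j$ are the first-order Fourier coefficients, in $z$, of the sum of the components that meet several segments. Bessel's inequality gives $\mathbb E\sum_j(a_j-\alpha_j)^2\le\Delta_{\rm int}^2$. Since $w$ is 1-Lipschitz in its first argument, the triangle inequality proves the claim. ∎

**Proof of Theorem 9(a).** It suffices to analyze Algorithm 2 for $\sigma\le1$.

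*Cost.* Each of $\mathbb ED_0^2$, $\Gamma(J)$ and $a_j-b_j$ has an unbiased estimator with bounded variance that uses $O(1)$ evaluations. For a square, multiply two independent measurements of the same difference. For $b_j$, draw the variables outside $I_j$ afresh.

With medians of means, steps 2 and 3 cost $O(t^{-2}\log(1/\delta))$. By Jensen's inequality and $\mathbb E\,m\le2S$, the expected total cost is at most

$$C\epsilon^{-4}+C\sum_i2^it_i^{-2}\big(\log(2+2St_i)+i+1\big)=O\big(\epsilon^{-4}\log(2+S\epsilon^2)\big).$$

Truncating at 100 times this bound adds at most $0.01$ to each error probability.

*Acceptance.* For every $f\in\mathcal F_{\rm obj}$, step 1 averages sub-Gaussian variables with variance proxy 2. Hence

$$\mathbb P(|\hat a_j-a_j|>u)\le2e^{-n_1u^2/4}.\tag{6}$$

At $u=t/4$, this is at most $\delta/(2+mt)$.

Let $f\in\mathcal A$. By (4), at most $4/t$ indices have $|a_j|\ge t/4$. By Markov's inequality, more than $1/t$ other indices enter $J$ with probability at most $\delta$. So step 1 raises an alarm with probability at most $\delta$.

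By (4), the indices with $|a_j|<t$ contribute at most $t$ to $\Gamma(J)$. By (6), the expected contribution of the remaining indices is at most

$$\sum_{|a_j|\ge t}2a_j^2e^{-n_1a_j^2/16}\le2te^{-n_1t^2/16}\le\delta t.$$

Here we used (4) and the fact that $ue^{-n_1u^2/16}$ decreases for $u\ge t$. Thus $\Gamma(J)\le2t$ with probability at least $1-\delta$.

Including the two estimation errors, a probe raises an alarm with probability at most $4\delta$. The sum over all probes is at most $0.02$.

*Rejection.* Let $\Delta\ge\epsilon$. If $\Delta_{\rm int}>\epsilon/10$, then $\mathbb ED_0^2>\epsilon^2/50$, and the test rejects with probability at least $0.99$. Otherwise, put $Z=\sum_jw_j^2\le1$. Equation (2) and Proposition 7 give $\mathbb EZ\ge\epsilon^2/16=36t_0$.

Fix $\omega$ and let $\rho_t$ be the alarm probability of a probe at scale $t$. Define

$$R_t=\sum_j\min(a_j^2,t^2),\qquad K_t=\{j:w_j\ge t\}.$$

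There are two cases at each scale.

- If $R_t>9t$, then either $|J|>5/t$ or $\Gamma(J)\ge R_t-5t>4t$. Hence $\rho_t\ge1/2$.
- If $R_t\le9t$, then $|K_t|\le9/t$. Given $J$, steps 1 and 3 raise an alarm with probability at least $(1-\delta)t|J\cap K_t|/9$. By (6), each element of $K_t$ enters $J$ with probability at least $1-\delta$. Hence $\rho_t\ge t|K_t|/10$.

We claim that

$$Z\le18t_0+80\sum_it_i\rho_{t_i}.\tag{7}$$

We may assume $Z\ge18t_0$. Let $t^*$ be the largest scale not exceeding $Z/18$, so that $t^*>Z/36$. If the first case occurs at some scale $t\ge t^*$, then $t\rho_t\ge Z/72$. Otherwise,

$$Z\le R_{t^*}+4\sum_{t\ge t^*}t^2|K_t|\le Z/2+40\sum_tt\rho_t.$$

Either way, (7) holds. Taking expectations gives $\sum_i2^i\,\mathbb E\rho_{t_i}\ge1/5$. The probes therefore raise no alarm with probability at most $e^{-5}$. ∎

### A.2 A Family of Hard Objectives

Let $1\le h\le S-1$. By Definition 3 and induction, there are vertices $v_s$, indexed by binary strings of length at most $h$, with two properties:

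- the vertices $v_{s0}$ and $v_{s1}$ lie in the subtrees of distinct children of $v_s$;
- the vertex $v_s$ is a leaf when $|s|=h$.

Let $\mu$ be uniform on these $2^h$ leaves. For $|s|<h$, call $v_s$ a *junction* of level $|s|$. A path through $v_s$ takes *side 1* if it continues to the child whose subtree contains $v_{s1}$, and *side 0* otherwise.

Let $\phi(x_v)=2x_v^{(1)}-1$, where $x_v^{(1)}$ is the first coordinate. Then $|\phi|\le1$ and $\|\phi\|^2=1/3$. Given coefficients $\theta_{v,0},\theta_{v,1}$, define at every leaf of $\mathcal T$

$$f_p(\mathbf x)=\sum_{\text{junctions }v\in l_p}\theta_{v,\,\text{side of }p}\ \phi(x_v).$$

By (2),

$$\Delta(f)^2=\|\phi\|^2\sum_v2^{-\operatorname{level}(v)}\Big(\frac{\theta_{v,0}-\theta_{v,1}}2\Big)^2.\tag{8}$$

Fix a test with exactly $n\ge1$ evaluations. We include its internal randomness in the transcript, so each input is determined by the preceding transcript. Let $N_{v,e}$ count the evaluations through side $e$ of $v$. A junction is *forked* if both counts are positive.

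**Lemma 12.** For every $x>0$, at most $n/x$ junctions have $\min(N_{v,0},N_{v,1})\ge x$.

*Proof.* We show by induction that a junction with $N\ge x$ visits has at most $N/x-1$ such junctions in its subtree. If both sides have at least $x$ visits, the number is at most $1+(N_{v,0}/x-1)+(N_{v,1}/x-1)$. Otherwise the junction itself does not count, and at most one side contributes. ∎

Several proofs use the following *sign model*. Draw amplitudes $A_v\ge0$ and a set of *bad* junctions from a finitely supported law. Independently, draw independent uniform signs $\zeta_v$. Under $\mathbb P_0$, let $\theta_{v,0}=\theta_{v,1}=A_v\zeta_v$, so that $f\in\mathcal A$. Under $\mathbb P_1$, negate $\theta_{v,1}$ at every bad junction. Total variation (TV) and relative entropy (KL) refer to the laws of the transcript.

**Lemma 13.** When computing the $\mathbb P_1$-likelihood of a fixed transcript, the negated side of each bad junction may be chosen freely, depending on that transcript. In particular,

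$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le\mathbb P_0(\text{some bad junction is forked}).$$

*Proof.* Condition on the amplitudes and the bad set. The likelihood is an average over the signs, and moving the negation to the other side of $v$ is the substitution $\zeta_v\mapsto-\zeta_v$. If no bad junction is forked, place every negation on an unvisited side. The two likelihoods then agree, which gives the bound. ∎

**Proof of Proposition 10.** Take $h=S-1$. Give one level amplitude 1 and make all its junctions bad. Give every other level amplitude 0. Then $\|f\|_\infty\le1$, and $\Delta^2=1/3\ge\epsilon^2$ under $\mathbb P_1$. By Lemma 13, a test must fork a junction of the chosen level with $\mathbb P_0$-probability at least $1/3$.

For part 2, choose the level uniformly. The design is independent of this choice and forks at most $n$ junctions. Hence $n/h\ge1/3$.

For part 3, choose level $h-1$. Two random inputs fork a junction at this level with probability $2^{-h}$. Hence $\binom n22^{-h}\ge1/3$.

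For part 1, choose the level uniformly and replace $\phi$ by its sign, which only increases $\Delta$. We may assume $\sigma=0$, since a test can add noise itself. Every response now lies in $\{-1,0,1\}$. For each value of the internal randomness there are at most $3^n$ transcripts, and together they fork junctions at no more than $n3^n$ levels. Hence $n3^n/h\ge1/3$. ∎

### A.3 Lower Bounds for Bounded Deviations

**Proof of the lower bounds in Theorem 8.** We may assume $S\ge2$. Take $h=S-1$.

*The bound that does not use noise.* In the sign model, set all amplitudes to 1. Choose a level $i$ uniformly from $\{\lfloor h/2\rfloor,\dots,h-1\}$, and make a uniformly chosen set of $\lceil3\epsilon^22^i\rceil$ of its junctions bad. The condition on $S$ gives $\epsilon^22^i\ge1$, so this number is at most $4\epsilon^22^i\le2^i$.

Under $\mathbb P_1$, each path meets at most one bad junction, so $f\in\mathcal F_{\rm dev}$. Also $\Delta\ge\epsilon$ by (8). Under $\mathbb P_0$, the transcript is independent of the bad set, and each junction is bad with probability at most $8\epsilon^2/h$. Lemmas 12 and 13 give $1/3\le8n\epsilon^2/h$.

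*The bound due to noise.* Let $\sigma>0$ and $a=\sqrt3\,\epsilon\le1$. Draw independent $\gamma_v\sim\mathcal N(0,R^2)$ and independent uniform signs $\zeta_v$. Under $\mathbb Q$, let $\theta_{v,e}=\gamma_v$. Under $\mathbb Q_i$, replace this by $\gamma_v+(-1)^ea\zeta_v$ at every junction of level $i$. The latter objectives lie in $\mathcal F_{\rm dev}$ and have $\Delta=\epsilon$. So $\operatorname{TV}(\mathbb Q,\mathbb Q_i)\ge1/3$ for all $i$ and $R$.

With the convention $0/0=0$, define

$$\tau_v=\frac{4a^2}{\sigma^2}\,\frac{N_{v,0}N_{v,1}}{N_{v,0}+N_{v,1}},\qquad\psi_i=\mathbb E_{\mathbb Q}\sum_{\operatorname{level}(v)=i}\min(1,\tau_v)^2.$$

We will show that, as $R\to\infty$,

$$\operatorname{TV}(\mathbb Q,\mathbb Q_i)\le\psi_i+\sqrt{3\psi_i/2}+o(1).\tag{9}$$

This forces $\psi_i\ge1/20$ at every level once $R$ is large. By Lemma 12, at most $4a^2n/(\sigma^2x)$ junctions have $\tau_v\ge x$. Therefore

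$$\frac h{20}\le\sum_i\psi_i\le\int_0^12x\cdot\frac{4a^2n}{\sigma^2x}\,dx=\frac{24\epsilon^2n}{\sigma^2},$$

which is the stated bound.

To prove (9), fix $i$ and enlarge the transcript without changing the inputs chosen by the test. Reveal all $\gamma_v$ outside level $i$. When evaluation $t$ passes through side $e$ of a junction $v$ at level $i$, also reveal $o_t=\theta_{v,e}+\xi_t'$. Generate the response as

$$\phi(x_v)o_t+\sqrt{1-\phi(x_v)^2}\,\xi''_t$$

plus the known terms from other levels, where $\xi_t',\xi_t''$ are independent $\mathcal N(0,\sigma^2)$. The response has the correct law, and the enlargement can only increase total variation. Write $\chi_t=(-1)^e$.

Next, modify the first visit to each junction of level $i$. Draw $o_t\sim\mathcal N(0,R^2)$ independently, and set $\gamma_v=o_t-\xi'_t$ under $\mathbb Q$, or $\gamma_v=o_t-\xi'_t-\chi_ta\zeta_v$ under $\mathbb Q_i$. Given $\xi_t'$ and $\zeta_v$, this shifts the mean of $\gamma_v$ by at most $|\xi'_t|+1$. Each experiment therefore changes by at most $n(\sigma+1)/R$ in total variation. The sum defining $\psi_i$ is at most $n$, so $\psi_i$ also changes by $o(1)$.

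We now work with the modified experiments. Suppose $v$ has had $k\ge1$ earlier visits, with averages $\bar o$ and $\bar\chi$. Given the past and the signs, $\gamma_v$ is Gaussian with variance $\sigma^2/k$. Its mean is $\bar o$ under $\mathbb Q$ and $\bar o-a\zeta_v\bar\chi$ under $\mathbb Q_i$. At the next visit, put

$$W_t=\frac{o_t-\bar o}{\sigma\sqrt{1+1/k}},\qquad\kappa_t=\frac{a(\chi_t-\bar\chi)}{\sigma\sqrt{1+1/k}}.$$

Then $\kappa_t$ is predictable. Conditionally, $W_t$ is $\mathcal N(0,1)$ under $\mathbb Q$ and $\mathcal N(\zeta_v\kappa_t,1)$ under $\mathbb Q_i$. The updating formula for a sum of squared deviations shows that $\sum\kappa_t^2$, taken over the visits to $v$, equals $\tau_v$.

Stop just before the first evaluation that would make one of these sums exceed 1. Under $\mathbb Q$, this happens with probability at most $\psi_i$. Let $B_v=\sum\kappa_tW_t$ and $T_v=\sum\kappa_t^2\le\min(1,\tau_v)$ be the stopped sums. The likelihood ratio of the stopped experiments is

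$$\prod_v\cosh(B_v)\,e^{-T_v/2}.$$

Under $\mathbb Q$, both $B_v^2-T_v$ and $B_v^4-6B_v^2T_v+3T_v^2$ are terminal values of martingales started at zero. Hence $\mathbb EB_v^2=\mathbb ET_v$ and, by Cauchy–Schwarz, $\mathbb EB_v^4\le36\,\mathbb ET_v^2$.

Since $\log\cosh x\ge x^2/2-x^4/12$, the stopped experiments satisfy

$$\operatorname{KL}(\mathbb Q\,\|\,\mathbb Q_i)\le3\sum_v\mathbb ET_v^2\le3\psi_i.$$

Pinsker's inequality, together with the probability of stopping, gives (9). ∎

### A.4 Lower Bounds for Bounded Objectives

The large coefficients used above are not available in $\mathcal F_{\rm obj}$. We return to the sign model and choose the negated sides in hindsight.

**Lemma 14.** Consider the sign model with $\sigma>0$. Suppose every bad junction has amplitude $a$. Suppose also that, for some $\pi\le1$ and every $v$,

$$\mathbb P_0(v\text{ is bad}\mid\text{transcript})\le\pi\quad\text{almost surely}.$$

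Then, with $\lambda=a^2n/\sigma^2$,

$$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le C\sqrt\pi\,\lambda(1+\lambda)\log^2(2nh).$$

*Proof.* Rescale so that $\sigma=1$. All expectations are under $\mathbb P_0$. Let $\xi_t$ be the noise in evaluation $t$, and let $u_{t,v}$ be the value of $\phi(x_v)$ at that evaluation. Put $\beta_v=a\zeta_v\mathbf 1\{v\text{ is bad}\}$.

*Step 1: leading and trailing sides.* At any time, let $2^j$ be the largest power of two reached by a side count of $v$. The side that reached it first *leads*, and the other side *trails*. Before any visit, side 0 leads.

A trailing side has less than $2/3$ of the visits to a visited junction. So each evaluation passes through at most $\log_{3/2}n$ of the sides that trail at the end.

After the first visit, the lead changes only when the trailing count reaches some $2^j$ with $j\ge1$, while the other count lies in $[2^{j-1},2^j)$. For each $j$, this happens at most once per junction. By Lemma 12, it happens at no more than $n/2^{j-1}$ junctions. Let $\mathcal C$ be the set of pairs $(v,t)$ such that evaluation $t$ changes the lead at $v$. Let $N_v(t-1)$ count the earlier visits to $v$. Then

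$$\sum_{(v,t)\in\mathcal C}N_v(t-1)\le\sum_{1\le j\le\log_2n}2^{j+1}\frac n{2^{j-1}}\le4n\log_2n.\tag{10}$$

*Step 2: the likelihood ratio.* By Lemma 13, we may negate the final trailing sides. This lowers the mean of response $t$ by $2d_t$, where $d_t$ is the sum of $\beta_vu_{t,v}$ over the final trailing sides on its path. The likelihood ratio $d\mathbb P_1/d\mathbb P_0$ is therefore

$$\mathbb E\Big[\exp\Big(-2\sum_t\xi_td_t-2\sum_td_t^2\Big)\,\Big|\,\text{transcript}\Big].$$

Jensen's inequality gives

$$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le2\,\mathbb E\sum_td_t^2+2\,\mathbb E\sum_t\xi_td_t.\tag{11}$$

By Cauchy–Schwarz, Step 1 and the posterior bound,

$$\mathbb E\sum_td_t^2\le\lambda\pi\log_{3/2}^2n.$$

The second term in (11) need not vanish, because the final trailing sides depend on the noise.

*Step 3: only changes of lead contribute.* Let $Z_{v,e}(t)$ be the sum of $\xi_su_{s,v}$ over the evaluations $s\le t$ through side $e$ of $v$. Let $e_v(t)$ be the trailing side once input $t$ has been chosen. It is determined before response $t$ is seen. We have

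$$\sum_t\xi_td_t=\sum_v\beta_vZ_{v,e_v(n)}(n).$$

The increment of $Z_{v,e_v(t)}(t)$ at time $t$ has two parts. One is a predictable multiple of $\xi_t$, and its product with $\beta_v$ has mean zero. The other occurs only when $(v,t)\in\mathcal C$, and equals $\pm(Z_{v,1}-Z_{v,0})(t-1)$. Both this event and this sign are predictable.

Condition on the transcript before response $t$, the amplitudes, the bad set, and all signs except $\zeta_v$. Suppose $v$ is bad, and omit the time argument $t-1$. Let $V_e\le N_{v,e}$ be the sum of $u_{s,v}^2$ on side $e$. The quantities $Y_e=Z_{v,e}+\beta_vV_e$ are determined by the conditioning, and the conditional mean of $\beta_v$ is $a\tanh(a(Y_0+Y_1))$.

Hence the conditional mean of $\beta_v(Z_{v,1}-Z_{v,0})$ has absolute value at most

$$a^2|Y_0+Y_1||Y_1-Y_0|+a^2|V_1-V_0|\le a^2(Y_0^2+Y_1^2+N_v)\le a^2N_v(2M+2\lambda+1).$$

Here $M$ is the maximum of $Z_{v,e}^2/N_{v,e}$ over all times and all visited sides. The last inequality uses $Y_e^2\le2Z_{v,e}^2+2a^2N_{v,e}^2$.

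Sum over the changes of lead, then condition on the final transcript, which determines $\mathcal C$ and the counts. Cauchy–Schwarz and (10) give

$$\begin{aligned}\mathbb E\sum_t\xi_td_t&\le a^2\,\mathbb E\sum_{(v,t)\in\mathcal C}N_v(t-1)\,\mathbf 1\{v\text{ is bad}\}\,(2M+2\lambda+1)\\&\le4\lambda\sqrt\pi\,(\log_2n)\,\big(\mathbb E(2M+2\lambda+1)^2\big)^{1/2}.\end{aligned}$$

*Step 4: the maximum.* Label each visited side by its level and the time of its first visit. There are at most $nh$ labels. For a fixed label and $k\le n$, the sum over its first $k$ visits is a martingale with conditionally Gaussian increments and total conditional variance at most $k$. Its square exceeds $kx$ with probability at most $2e^{-x/2}$.

A union bound gives $\mathbb P(M>x)\le2n^2he^{-x/2}$, so $\mathbb EM^2\le C\log^2(2nh)$. Substitution in (11) proves the lemma. ∎

**Proof of Theorem 9(b).** Take

$$h=\min\{S-1,\lfloor1/(3\epsilon^2)\rfloor\}\ge c\min\{S,\epsilon^{-2}\}.$$

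Make every junction bad, with amplitude $a=\epsilon\sqrt{3/h}$. Then $\|f\|_\infty\le ah\le1$, and $\Delta=\epsilon$ under $\mathbb P_1$.

Suppose $n\le c_1\sigma^2h/(\epsilon^2L^2)$ with $c_1\le1$. Then $\lambda\le3c_1/L^2$ and $\log(2nh)\le CL$. Lemma 14 with $\pi=1$ gives $\operatorname{KL}\le Cc_1$. For small $c_1$, Pinsker's inequality gives $\operatorname{TV}<1/3$, so no test has this budget. ∎

**Proof of Theorem 9(c).** Put

$$h=S-1,\qquad K=S\epsilon^2,\qquad k=\frac1{216\epsilon^2},\qquad a=\frac1{6k}=36\epsilon^2,\qquad\rho=\frac kh\le\frac1K.$$

For small $\epsilon_0$ we have $\rho\le1/4$. Independently give each level a common amplitude $0$, $a$ or $2a$, with probabilities $1-2\rho$, $\rho$ and $\rho$. The bad junctions are those of amplitude $a$. The levels of amplitude $2a$ are decoys: they prevent strong evidence of a nonzero amplitude from identifying a bad level.

The sum of the level amplitudes has mean $1/2$ and variance at most $5/(36k)$. The number of bad levels is binomial with mean $k$. For small $\epsilon_0$, Chebyshev's inequality shows that, with probability at least $0.99$, the sum is at most 1 and at least $k/2$ levels are bad. On this event, $f\in\mathcal F_{\rm obj}$, and $\Delta^2\ge ka^2/6=\epsilon^2$ under $\mathbb P_1$. A test must therefore achieve $\operatorname{TV}\ge1/3-0.02$.

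We next bound the posterior probability that a given level is bad. Under $\mathbb P_0$, condition on the transcript, all signs, and the amplitudes of the other levels. The likelihood of amplitude $A$ is proportional to

$$\ell(A)=\exp(AY-A^2V/2)$$

for some $Y$ and $V$. Each evaluation meets the level at most once, so $V\le n/\sigma^2$. We have $\ell(0)=1$ and $\ell(a)^2=\ell(2a)e^{a^2V}$. By the inequality of arithmetic and geometric means, the posterior probability of amplitude $a$ is at most

$$\frac{\rho\,\ell(a)}{(1-2\rho)+\rho\,\ell(2a)}\le\frac{\rho\,\ell(a)}{2\sqrt{(1-2\rho)\rho\,\ell(2a)}}\le\sqrt{\rho e^\lambda}.$$

This holds for every value of the conditioning variables, so it also holds given the transcript alone.

Suppose $n\le\sigma^2\log K/(2a^2)$. Then $\lambda\le\frac12\log K$, and Lemma 14 applies with $\pi=K^{-1/4}$. Also $\log(2nh)\le C(L+\log K)$. Since $L^2\le K^{1/10}$,

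$$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le CK^{-1/8}(\log K)^2(L+\log K)^2\le CK^{-1/40}(\log K)^4.$$

Because $K\ge\log^{20}(2/\epsilon_0)$, the right side is below $0.01$ when $\epsilon_0$ is a small enough absolute constant. Pinsker's inequality then contradicts the required total variation. Hence

$$n>\frac{\sigma^2\log(S\epsilon^2)}{2592\,\epsilon^4}.\qquad∎$$
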